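# On the generic necessity of metric qualification conditions for intersection rules

Claude

*Autonomous unpublished manuscript*

**Abstract** The metric qualification condition for two closed sets $C$ and $D$ is sufficient for the intersection rule for Mordukhovich normal cones in Asplund spaces. It is not necessary, even for convex sets. We ask whether it is necessary at most points of a given intersection. In a Banach space with separable dual, we find a dense $G_\delta$ subset of the boundary of $C\cap D$ on which the Fréchet intersection rule at a single point implies the metric condition, provided that $C\cap D$ is normally regular and sequentially normally compact there. For normally regular sets in $\mathbb R^n$, the metric condition and the Mordukhovich intersection rule are therefore generically equivalent. In spaces with separable dual, the generic validity of the two assumptions characterizes the closed sets $S$ for which such a converse holds for all closed pairs with intersection $S$. In every infinite-dimensional Banach space we construct two closed convex sets that satisfy the intersection rule at every common point and the metric condition at none. Qualification conditions for optimal value functions are also discussed.

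**Keywords** Metric qualification conditions · Subtransversality · Normal cones · Intersection rules · Baire category · Optimal value functions

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 54E52 · 90C31

## 1 Introduction

Many formulas of nonsmooth analysis rest on an *intersection rule*, which splits a normal to $C\cap D$ into a normal to $C$ and a normal to $D$. Ngai and Théra [9] derived this rule for Mordukhovich normals in Asplund spaces from the local inequality
$$d(z,C\cap D)\le a\,d(z,C)+a\,d(z,D).\tag{$Q_1$}$$
This property is also called local linear regularity or subtransversality; see [6]. Huong, An and Xu [4] studied $(Q_1)$ together with a dual condition $(Q_2)$ on the subdifferentials of the three distance functions. Their estimates for subdifferentials of optimal value functions come from the chain
$$(Q_1)\ \Longrightarrow\ (Q_2)\ \Longrightarrow\ \text{intersection rule}.\tag{1.1}$$

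At a prescribed point, (1.1) cannot be reversed. Bauschke, Borwein and Tseng [3] showed that the rule does not imply $(Q_1)$ even for convex cones in $\mathbb R^4$; see also Bakan, Deutsch and Li [2]. The closest converse results known to us assume $(Q_2)$ *at all nearby points of the intersection, with a common constant*. They concern convex sets (Ng and Yang [8], An and Jourani [1]) and subsmooth sets (Zheng and Ng [12]). The dual criteria of Kruger, Luke and Thao [5] are of another kind, since they involve normals at points outside the intersection.

We fix the two sets and ask: *is the metric qualification condition necessary for the intersection rule at most points of $C\cap D$?* All the conditions hold at interior points of $C\cap D$, so "most" will refer to Baire category in its boundary.

Suppose that the dual space is separable. We prove that the Fréchet rule at a generic boundary point implies $(Q_1)$ whenever $C\cap D$ is normally regular and sequentially normally compact at that point (Theorem 3.1). Here $C$ and $D$ are arbitrary closed sets, no bound on the splitting is assumed, and the rule is not required at any other point. For normally regular sets in $\mathbb R^n$, both arrows in (1.1) are then generically reversible, and the best constants in $(Q_1)$ and $(Q_2)$ agree (Theorem 3.2).

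The assumptions on the intersection are exact. If a closed set $S$ violates one of them on a nonmeager part of its boundary, then $S=C\cap D$ for a pair that satisfies $(Q_2)$ everywhere with constant one, but violates $(Q_1)$ on a nonempty open part of that boundary (Theorem 4.1). Convexity cannot replace the compactness assumption (Theorem 4.2), and category cannot be replaced by measure (Example 4.1). The positive results for nonconvex intersections do not cover nonseparable Asplund spaces.

Section 2 collects definitions and known facts. Section 3 contains the converse theorems, and Section 4 shows their sharpness. Section 5 treats the conditions $(A_1)$ and $(\hat A_1)$ used in [4] for optimal value functions.

## 2 Preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $\mathbb B(x,r)$ for the open ball, $\mathbb B_{X^*}$ for the closed dual unit ball, and $\operatorname{bd}\Omega$ for the boundary of $\Omega$. A space with separable dual is separable and Asplund. A subset of a metric space is *residual* if its complement is meager.

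For $x\in\Omega\subset X$ and $u\in X^*$, put
$$\theta_\Omega(x,u):=\inf\{\varepsilon>0\mid \langle u,y-x\rangle\le\varepsilon\|y-x\|\ \text{ for all } y\in\Omega \text{ near } x\}.$$
This function of $u$ is subadditive and Lipschitz with modulus one.

**Definition 2.1** (See [7]) Let $\Omega$ be a closed subset of an Asplund space and $x\in\Omega$. The *Fréchet normal cone* is $N_F(x;\Omega):=\{u\mid\theta_\Omega(x,u)=0\}$. The *Mordukhovich normal cone* $N_M(x;\Omega)$ consists of the weak\* limits of sequences $u_k\in N_F(x_k;\Omega)$ with $x_k\to x$ in $\Omega$. The set $\Omega$ is

(i) *normally regular* at $x$ if $N_M(x;\Omega)=N_F(x;\Omega)$;

(ii) *sequentially normally compact* (SNC) at $x$ if every such sequence $u_k$ that tends to zero weak\* also tends to zero in norm.

In finite dimensions every closed set is SNC. For a convex set, both cones equal the normal cone $N(x;\Omega)$ of convex analysis, which we use in arbitrary Banach spaces. The Fréchet, Mordukhovich and convex subdifferentials are denoted by $\partial_F$, $\partial_M$ and $\partial$.

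**Definition 2.2** (See [4, Section 3]) Let $C,D$ be closed and $x\in S:=C\cap D$. Condition $(Q_1)$ holds at $x$ if the inequality $(Q_1)$ is valid for some $a>0$ and all $z$ near $x$. The two versions of $(Q_2)$ require that, for some $a>0$,
$$\partial_F d(x,S)\subset a\,\partial_F d(x,C)+a\,\partial_F d(x,D),\tag{$Q_2^F$}$$
$$\partial_M d(x,S)\subset a\,\partial_M d(x,C)+a\,\partial_M d(x,D).\tag{$Q_2^M$}$$
For convex sets they coincide and are denoted by $(Q_2)$. The *intersection rules* at $x$ are
$$N_F(x;S)\subset N_F(x;C)+N_F(x;D),\tag{$I_F$}$$
$$N_M(x;S)\subset N_M(x;C)+N_M(x;D).\tag{$I_M$}$$

The inclusion opposite to $(I_F)$ is always true. The points at which $(Q_1)$ holds form a relatively open subset of $S$.

**Proposition 2.1** (See [4, Propositions 3.1, 3.4, 3.6 and Theorems 3.1, 3.3]) *Let $\Omega,C,D$ be closed subsets of an Asplund space.*

(i) *For $x\in\Omega$ one has $\partial_Fd(x,\Omega)=N_F(x;\Omega)\cap\mathbb B_{X^*}$. The set $\partial_Md(x,\Omega)$ consists of the weak\* limits of sequences $u_k\in\partial_Fd(x_k,\Omega)$ with $x_k\to x$ in $\Omega$.*

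(ii) *$(Q_1)$ implies $(Q_2^M)$ with the same constant. Moreover, $(Q_2^M)$ implies $(I_M)$, and $(Q_2^F)$ implies $(I_F)$.*

The first formula in (i) is valid in every normed space. Thus $(Q_2^F)$ says that each $u\in N_F(x;S)\cap\mathbb B_{X^*}$ splits as in $(I_F)$ with summands of norm at most $a$. By (i), the two subdifferentials of $d(\cdot,\Omega)$ agree at points where $\Omega$ is normally regular.

*Remark 2.1* We do not use the converse assertion of [4, Theorem 3.3], because the constant produced in its proof depends on the functional being split.

**Proposition 2.2** *Let $\Omega$ be a nonempty closed subset of an Asplund space.*

(i) (See [12, Theorem 3.1]) *For $z\notin\Omega$ and $\gamma\in(0,1)$, there are $p\in\operatorname{bd}\Omega$ and $w\in N_F(p;\Omega)$ with $\|w\|=1$ and*
$$\gamma\|z-p\|<\min\{d(z,\Omega),\langle w,z-p\rangle\}.$$

(ii) (See [7, Section 2.4]) *For $x\in\Omega$, $u\in X^*$ and $\gamma>0$, there are $x'\in\Omega\cap\mathbb B(x,\gamma)$ and $u'\in N_F(x';\Omega)$ with $\|u-u'\|\le\theta_\Omega(x,u)+\gamma$.*

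## 3 From intersection rules to metric qualification conditions

Throughout this section, $X^*$ is separable, $C$ and $D$ are closed, and $S:=C\cap D$ is nonempty.

We first show that the inequality defining a Fréchet normal is generically uniform in the base point. The argument is the classical one by which differentiability is generically strict; see Zajíček [11].

Let $P\subset\Omega$ be closed sets. Enumerate as $(u_n,\varepsilon_n,\delta_n)$ all triples formed by an element of a fixed countable dense subset of $X^*$ and two positive rationals. The sets
$$E_n:=\{p\in P\mid\langle u_n,y-p\rangle\le\varepsilon_n\|y-p\|\ \text{ for all }y\in\Omega\cap\mathbb B(p,\delta_n)\}\tag{3.1}$$
are closed, because the balls are open. Let $R(P,\Omega)$ be the set obtained from $P$ by removing the boundaries, relative to $P$, of all the $E_n$. By Baire's theorem it is a dense $G_\delta$ subset of $P$.

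**Lemma 3.1** *Let $x\in R(P,\Omega)$, $u\in N_F(x;\Omega)$ and $\varepsilon>0$. Then there is $r>0$ such that*
$$\langle u,y-p\rangle\le\varepsilon\|y-p\|\qquad\text{for all }p\in P\cap\mathbb B(x,r),\ y\in\Omega\cap\mathbb B(x,r).\tag{3.2}$$

*Proof* Choose $n$ with $\|u-u_n\|<\varepsilon/3<\varepsilon_n<2\varepsilon/3$ and with $\delta_n$ so small that $x\in E_n$. Then $x$ is interior to $E_n$ relative to $P$. It suffices to take $r<\delta_n/2$ with $P\cap\mathbb B(x,r)\subset E_n$. $\square$

The next lemma is needed only in infinite dimensions.

**Lemma 3.2** *Let $P:=\operatorname{bd}S$ and $x\in R(P,S)$. Suppose that $S$ is normally regular and SNC at $x$. If $p_k\to x$ in $P$, $w_k\in N_F(p_k;S)$ and $w_k\xrightarrow{w^*}u$, then $\|w_k-u\|\to0$.*

*Proof* For $u=0$ this is the SNC property, so let $u\ne0$. By regularity, $u\in N_F(x;S)$. For every $\varepsilon>0$, Lemma 3.1 gives a ball $U=\mathbb B(x,r)$ on which (3.2) holds with $\Omega=S$. Interchanging two boundary points, we obtain
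$$|\langle u,p'-p\rangle|\le\varepsilon\|p'-p\|\qquad\text{for all }p,p'\in P\cap U.\tag{3.3}$$

*Case 1: $S$ coincides with $P$ near $x$.* By (3.3), $\theta_S(p_k,-u)\to0$, and hence $\theta_S(p_k,w_k-u)\to0$. Proposition 2.2(ii) gives $p_k'\to x$ in $S$ and $w_k'\in N_F(p_k';S)$ with $\|w_k'-(w_k-u)\|\to0$. The sequence $w_k'$ is weak\* null, so it is norm null by the SNC property. The assertion follows.

*Case 2: $x$ lies in the closure of $\operatorname{int}S$.* Fix a unit vector $e$ with $\beta:=\langle u,e\rangle>0$, and let $\varepsilon<\beta$. The open convex cone $K:=\{v\mid\langle u,v\rangle>\varepsilon\|v\|\}$ contains $e$.

By (3.2), the set $(x+K)\cap U$ misses $S$. By (3.3), for $p\in P\cap U$ the convex set $V_p:=(p-K)\cap U$ misses $P$, so it is either contained in $S$ or disjoint from $S$. For $p$ near $x$, all the sets $V_p$ contain $x-(r/2)e$. The same alternative therefore occurs for all these $p$.

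Take $y\in\operatorname{int}S$ close to $x$, and put $t:=M\|y-x\|$ with a fixed $M>(\|u\|+\varepsilon)/(\beta-\varepsilon)$. Then $y+te\in(x+K)\cap U$. Hence the segment $(y,y+te)$ contains a point $p\in P$. This point is close to $x$, and $y\in V_p$. Thus $V_p\subset S$ for all $p\in P$ near $x$.

For large $k$ it follows that $w_k\ge0$ on $K$. If $h$ is a unit vector in $\ker u$ and $s:=2\varepsilon/(\beta-\varepsilon)$, then $\pm h+se\in K$, whence $|\langle w_k,h\rangle|\le s\|w_k\|$. The sequence $w_k$ is bounded and $\varepsilon$ is arbitrary, so the restrictions of $w_k$ to $\ker u$ tend to zero in norm. Since also $\langle w_k,e\rangle\to\langle u,e\rangle$, we get $\|w_k-u\|\to0$. $\square$

**Lemma 3.3** *Let $P\subset S$ be closed, $x\in R(P,C)\cap R(P,D)$, $u_C\in N_F(x;C)$ and $u_D\in N_F(x;D)$. Suppose that $z_k\to x$, $\rho_k:=d(z_k,S)>0$, and that $p_k\in P$ satisfy*
$$\frac{\|z_k-p_k\|}{\rho_k}\to1,\qquad\frac{\langle u_C+u_D,z_k-p_k\rangle}{\rho_k}\to1.$$
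*Then*
$$\liminf_{k\to\infty}\frac{\|u_C\|\,d(z_k,C)+\|u_D\|\,d(z_k,D)}{\rho_k}\ge1.\tag{3.4}$$

*Proof* Choose $c_k\in C$ with $\|z_k-c_k\|\le d(z_k,C)+\rho_k/k$. Since $d(z_k,C)\le\rho_k$, we have $c_k\to x$, $p_k\to x$ and $\|c_k-p_k\|=O(\rho_k)$. Lemma 3.1 yields
$$\langle u_C,z_k-p_k\rangle=\langle u_C,z_k-c_k\rangle+\langle u_C,c_k-p_k\rangle\le\|u_C\|\,d(z_k,C)+o(\rho_k).$$
Adding the corresponding inequality for $D$ gives (3.4). $\square$

We can now prove the main converse result. Put
$$R:=R(\operatorname{bd}S,S)\cap R(\operatorname{bd}S,C)\cap R(\operatorname{bd}S,D).$$
This is a dense $G_\delta$ subset of $\operatorname{bd}S$.

**Theorem 3.1** *Let $X^*$ be separable and $C,D\subset X$ be closed. Suppose that $x\in R$ and that $S=C\cap D$ is normally regular and SNC at $x$.*

(i) *If $(I_F)$ holds at $x$, then $(Q_1)$ holds at $x$.*

(ii) *If $(Q_2^F)$ holds at $x$ with constant $a$, then $(Q_1)$ holds at $x$ with every constant $a'>a$.*

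*Proof* Consider any sequence $z_k\to x$ with $\rho_k:=d(z_k,S)>0$. By Proposition 2.2(i), there are $p_k\in\operatorname{bd}S$ and unit functionals $w_k\in N_F(p_k;S)$ with
$$\|z_k-p_k\|/\rho_k\to1,\qquad\langle w_k,z_k-p_k\rangle/\rho_k\to1.$$
Pass to a subsequence along which $w_k\xrightarrow{w^*}u$. The convergence is in norm by Lemma 3.2. Hence $\|u\|=1$, $u\in N_F(x;S)$ and $\langle u,z_k-p_k\rangle/\rho_k\to1$. Under the hypothesis of (i) or (ii), we can write $u=u_C+u_D$ as in Lemma 3.3. So (3.4) holds along the subsequence.

If $(Q_1)$ failed, we could start from a sequence with $d(z_k,C)+d(z_k,D)=o(\rho_k)$, contrary to (3.4). This proves (i).

In (ii) we may take $\|u_C\|,\|u_D\|\le a$. If $(Q_1)$ failed with the constant $a'$, we could start from a sequence with $d(z_k,C)+d(z_k,D)<\rho_k/a'$. Then (3.4) would give $a/a'\ge1$, which is false. $\square$

When $C$ and $D$ are regular, the regularity of $S$ need not be assumed.

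**Theorem 3.2** *Let $X^*$ be separable and $x\in R$. Suppose that $C$ and $D$ are normally regular at $x$ and that $S$ is SNC at $x$. Then $(Q_1)$, $(Q_2^M)$ and $(I_M)$ are equivalent at $x$. Moreover, the infima of the admissible constants in $(Q_1)$ and $(Q_2^M)$ are equal.*

*In particular, if two closed normally regular subsets of $\mathbb R^n$ satisfy $(I_M)$ on a residual subset of $\operatorname{bd}S$, then they satisfy $(Q_1)$ on a dense open subset of $\operatorname{bd}S$.*

*Proof* Under $(I_M)$ one has
$$N_M(x;S)\subset N_F(x;C)+N_F(x;D)\subset N_F(x;S).$$
So $S$ is normally regular at $x$, the rule $(I_F)$ holds, and $(Q_2^M)$ coincides with $(Q_2^F)$. It remains to apply Theorem 3.1 and Proposition 2.1(ii). The last assertion follows because $(Q_1)$ is an open condition. $\square$

For convex sets with $\operatorname{int}S=\emptyset$, the relative boundary is meager in $\operatorname{bd}S$. The same lemma gives a generic statement on it as well.

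**Proposition 3.1** *Let $C,D\subset\mathbb R^n$ be closed and convex, and let $P$ be the relative boundary of $S$. The intersection rule at $x$ implies $(Q_1)$ at $x$ whenever $x$ belongs to $\operatorname{ri}S$ or to the dense $G_\delta$ subset $R(P,C)\cap R(P,D)$ of $P$.*

*Proof* We use the Euclidean norm and write $\operatorname{aff}S=x+L$. Each $u\in L^\perp$ belongs to $N(x;S)$, so it splits as $u_C+u_D$. By convexity,
$$\langle u,z-x\rangle\le\|u_C\|\,d(z,C)+\|u_D\|\,d(z,D)\qquad\text{for all }z.$$
Applying this to the vectors of a basis of $L^\perp$ and to their opposites, we find $b>0$ with
$$d(z,\operatorname{aff}S)\le b\,d(z,C)+b\,d(z,D)\qquad\text{for all }z.\tag{3.5}$$
If $x\in\operatorname{ri}S$, this gives $(Q_1)$. Closedness has not been used so far.

Let $x\in R(P,C)\cap R(P,D)$. Suppose that $z_k\to x$, $\rho_k:=d(z_k,S)>0$ and $d(z_k,C)+d(z_k,D)=o(\rho_k)$. Let $p_k$ be the projection of $z_k$ onto $S$. If $p_k\in\operatorname{ri}S$, then $\rho_k=d(z_k,\operatorname{aff}S)$, which (3.5) excludes for large $k$. Thus $p_k\in P$ for large $k$. A subsequence of $(z_k-p_k)/\rho_k$ converges to some $u\in N(x;S)$. Splitting $u$ and applying Lemma 3.3 gives a contradiction. $\square$

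## 4 Sharpness of the assumptions

### 4.1 A characterization of the admissible intersections

**Theorem 4.1** *Let $X^*$ be separable and $S\subset X$ be nonempty and closed. The following assertions are equivalent.*

(i) *$S$ is normally regular and SNC at every point of a residual subset of $\operatorname{bd}S$.*

(ii) *Every closed pair $C,D$ with $C\cap D=S$ that satisfies $(I_F)$ on a residual subset of $\operatorname{bd}S$ satisfies $(Q_1)$ on a dense open subset of $\operatorname{bd}S$.*

(iii) *Every closed pair $C,D$ with $C\cap D=S$ that satisfies $(Q_2^F)$ and $(Q_2^M)$ with $a=1$ at all points of $S$ satisfies $(Q_1)$ on a dense subset of $\operatorname{bd}S$.*

*Proof* Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails, and put $P:=\operatorname{bd}S$. We shall construct closed sets $C,D$ with $C\cap D=S$ that violate $(Q_1)$ on a nonempty open subset of $P$, although
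$$N_F(x;C)=N_F(x;D)=N_F(x;S)\qquad\text{for all }x\in S.\tag{4.1}$$
By Proposition 2.1(i), (4.1) gives both versions of $(Q_2)$ with $a=1$. So (iii) will fail.

*Step 1: Directions leaving $S$.* For $m\in\mathbb N$, call $p\in P$ *$m$-defective* if the following holds. For every finite set $\mathcal F\subset X^*$ and every $\eta>0$, there are $q\in S\cap\mathbb B(p,\eta)$, $w\in N_F(q;S)\cap\mathbb B_{X^*}$ and a unit vector $v$ such that
$$\langle w,v\rangle>\frac1m,\qquad\langle u,v\rangle\le\theta_S(p,u)+\eta\quad\text{for all }u\in\mathcal F.\tag{4.2}$$
We claim that $p$ is $m$-defective for some $m$ if $S$ is not normally regular at $p$ or not SNC at $p$.

In the first case, take $w_0\in N_M(p;S)$ with $\tau:=\theta_S(p,w_0)>0$. After scaling, $w_0$ is the weak\* limit of $w_j\in N_F(q_j;S)\cap\mathbb B_{X^*}$ with $q_j\to p$. There are points $y\in S\setminus\{p\}$ arbitrarily close to $p$ for which $v:=(y-p)/\|y-p\|$ satisfies $\langle w_0,v\rangle>\tau/2$. If $y$ is close enough, the second condition in (4.2) holds by the definition of $\theta_S$. Fix such a $y$. Then $\langle w_j,v\rangle>\tau/2$ for large $j$, so any $m\ge2/\tau$ will do.

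In the second case, there are $q_j\to p$ in $S$ and unit functionals $w_j\in N_F(q_j;S)$ with $w_j\xrightarrow{w^*}0$. We have $d(w_j,\operatorname{span}\mathcal F)>1/3$ for large $j$. Otherwise, along a subsequence, $\|w_j-f_j\|\le1/3$ with $f_j\in\operatorname{span}\mathcal F$ and $f_j\to f$. Weak\* lower semicontinuity of the norm would give $\|f\|\le1/3$, whereas $\|f_j\|\ge2/3$. By the Hahn–Banach theorem, there is therefore a unit vector $v$ annihilated by $\mathcal F$ with $\langle w_j,v\rangle>1/3$. So $p$ is $3$-defective.

*Step 2: Construction of the sets.* Since (i) fails, there is an $m$ such that the $m$-defective points are dense in a nonempty open subset $U$ of $P$. Choose a sequence $p_k$ of $m$-defective points having every point of $U$ as a cluster point. Repetitions are allowed.

Let $E_n$ be the closed sets (3.1) for $\Omega=S$. Choose $\eta_k\in(0,1/k)$ such that
$$n\le k\ \text{ and }\ E_n\cap\mathbb B(p_k,3\eta_k)\ne\emptyset\quad\Longrightarrow\quad p_k\in E_n.\tag{4.3}$$
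Apply Step 1 at $p_k$ with $\mathcal F=\{u_1,\dots,u_k\}$ and $\eta=\eta_k$ to obtain $q_k,w_k,v_k$. Since $w_k\in\partial_Fd(q_k,S)$, every sufficiently small $t_k\in(0,\eta_k/k)$ satisfies
$$d(q_k+tv_k,S)\ge t/m\qquad\text{for }0<t\le t_k.\tag{4.4}$$
Take such a $t_k$, take $s_k\in((1-1/k)t_k,t_k)$, and put
$$c_k:=q_k+t_kv_k,\qquad c_k':=q_k+s_kv_k.$$
Making the choices inductively, we can ensure that all these points are distinct. Define
$$C:=S\cup\{c_k\mid k\in\mathbb N\},\qquad D:=S\cup\{c_k'\mid k\in\mathbb N\}.$$
These sets are closed because $t_k\to0$, and $C\cap D=S$. Every point of $U$ is a cluster point of $(c_k)$, while
$$d(c_k,S)\ge t_k/m,\qquad d(c_k,C)+d(c_k,D)\le t_k/k.$$
So $(Q_1)$ fails throughout $U$.

*Step 3: Proof of (4.1).* It suffices to take $x\in P$ and $u\in N_F(x;S)$ and to show that $u\in N_F(x;C)$. The argument for $D$ is the same, with $s_k$ in place of $t_k$.

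Given $\varepsilon>0$, choose $n$ with $\|u-u_n\|<\varepsilon<\varepsilon_n<2\varepsilon$ and $x\in E_n$. Put $r_k:=\|c_k-x\|>0$. By (4.4), $t_k\le mr_k$, and hence $\|q_k-x\|\le(1+m)r_k$. When $r_k$ is small, $k$ is large, in particular $k\ge n$, and
$$\langle u,q_k-x\rangle\le(1+m)\varepsilon r_k.$$
It remains to estimate $\langle u,c_k-q_k\rangle=t_k\langle u,v_k\rangle$.

If $r_k\ge\eta_k$, then $t_k\le r_k/k$, and this term is at most $\|u\|r_k/k$.

If $r_k<\eta_k$, then $\|x-p_k\|<3\eta_k$. By (4.3), $p_k\in E_n$, so $\theta_S(p_k,u_n)<2\varepsilon$. Now (4.2) gives $\langle u,v_k\rangle\le3\varepsilon+1/k$, and the term is at most $m(3\varepsilon+1/k)r_k$.

In both cases,
$$\langle u,c_k-x\rangle\le\Big((1+4m)\varepsilon+\frac{m+\|u\|}{k}\Big)\|c_k-x\|.$$
Since $\varepsilon$ is arbitrary, $u\in N_F(x;C)$. The proof is complete. $\square$

### 4.2 Convex sets in infinite dimensions

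We shall use the following construction several times. Let $g:X\to[0,\infty)$ be locally Lipschitz with zero set $A$, and put
$$C:=\operatorname{epi}g,\qquad D:=X\times(-\infty,0],\qquad\text{so that }\ S=A\times\{0\}.\tag{4.5}$$
Then $(Q_2^F)$ holds at $(x,0)\in S$ as soon as
$$N_F(x;A)\cap\mathbb B_{X^*}\subset\lambda\,\partial_Fg(x)\qquad\text{for some }\lambda\ge1.\tag{4.6}$$
Indeed, a normal $(u,\tau)$ to $S$ of norm at most one splits as $(u,-\lambda)+(0,\tau+\lambda)$.

**Theorem 4.2** *Every infinite-dimensional Banach space contains a closed convex set $C$ with nonempty interior and a closed half-space $D$ such that $C\cap D\neq\emptyset$, condition $(Q_2)$ holds at every point of $C\cap D$, and condition $(Q_1)$ holds at none.*

*Proof* Both conditions are preserved by equivalent renormings. So we may assume that the space is $X\times\mathbb R$ with $X$ infinite-dimensional. Choose a biorthogonal sequence $(x_n,x_n^*)$ in $X\times X^*$ with $\|x_n\|\le2^{-n}$. The operator
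$$J:\ell_2\to X,\qquad Jh:=\sum_n h_nx_n,$$
is bounded and injective, and $J^*x_n^*=e_n$. It maps bounded closed convex sets onto weakly compact sets. Let $B$ be the closed unit ball of $\ell_2$.

*Step 1: Removing disjoint caps from $B$.* Let $(y_k)$ be a sequence of finitely supported vectors with $\|y_k\|<1$ that clusters at every point of $B$. We define inductively an index set $I\subset\mathbb N$ and caps
$$K_k:=\{h\in B\mid\langle v_k,h\rangle\ge b_k\},\qquad k\in I.$$
If $y_k$ lies in an earlier cap, then $k\notin I$. Otherwise $k\in I$. In that case choose $n_k>k$ outside the supports of $y_k$ and of the earlier $v_j$, and put
$$v_k:=y_k+(1-\|y_k\|^2)^{1/2}e_{n_k}.$$
For earlier indices $j$ we have $\langle v_j,v_k\rangle=\langle v_j,y_k\rangle<b_j$. The cap $K_k$ shrinks in norm to the unit vector $v_k$ as $b_k\uparrow1$. So we can choose $b_k\in(k/(k+1),1)$ for which $K_k$ misses the earlier caps.

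The closed convex set
$$H:=\{h\in B\mid\langle v_k,h\rangle\le b_k\text{ for all }k\in I\}$$
contains $B/2$, and its interior meets no cap. Hence $(y_k)_{k\in I}$ clusters at every point of $H$. Since $\|Jv_k-Jy_k\|\le2^{-k}$, the sequence $(Jv_k)_{k\in I}$ clusters at every point of $A:=J(H)$.

*Step 2: Failure of $(Q_1)$.* For $k\in I$ put $\rho_k:=d(Jv_k,A)>0$. Choose $f_k\in X^*$ with $J^*f_k=v_k$, and $\gamma_k>0$ with $\gamma_k\|f_k\|\le1$ and $\gamma_k\le\rho_k/k$. The function
$$g(x):=\max\Big\{d(x,J(B)),\ \sup_{k\in I}\gamma_k\big(\langle f_k,x\rangle-b_k\big)\Big\}$$
is convex, nonnegative and Lipschitz, and its zero set is $A$. Define $C,D$ by (4.5).

As the caps are disjoint, $g(Jv_k)=\gamma_k(1-b_k)\le\rho_k/k$. The point $(Jv_k,0)\in D$ thus has distance $\rho_k$ from $S$ and distance at most $\rho_k/k$ from $C$. By Step 1, $(Q_1)$ fails at every point of $S$.

*Step 3: Normals to $H$.* Let $h\in H$. Call $h$ *active* if $\|h\|=1$, and call $v_k$ *active* if $h\in K_k$. There are at most two active vectors. We claim that they generate $N(h;H)$.

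Let $w$ have negative inner product with each active vector. We check that $h+tw\in H$ for small $t>0$. Clearly $h+tw\in B$ for such $t$. Only the indices with $\langle v_k,w\rangle>0$ need attention, and for them $b_k-\langle v_k,h\rangle>0$. These positive numbers are bounded away from zero. For $\|h\|<1$ this follows from $b_k\to1$. For $\|h\|=1$, put $\delta:=-\langle h,w\rangle/\|w\|>0$. The indices in question satisfy $\|v_k-h\|\ge\delta$, hence $\langle v_k,h\rangle\le1-\delta^2/2$, and we use $b_k\to1$ again.

The vector $-h$ has negative inner product with each active vector. So the vectors $w$ just considered are dense in the polar cone of the active vectors. The claim follows from Farkas' lemma.

*Step 4: Validity of $(Q_2)$.* Let $x=Jh\in A$ and $u\in N(x;A)\cap\mathbb B_{X^*}$. Then $J^*u\in N(h;H)$. The convex set $\partial g(x)$ contains $N(x;J(B))\cap\mathbb B_{X^*}$. If $h$ lies in no cap, Step 3 gives $u\in N(x;J(B))$, so (4.6) holds with $\lambda=1$.

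If $h\in K_k$, then $J^*u=\alpha h+\beta v_k$ with $\alpha,\beta\ge0$, where $\alpha=0$ if $\|h\|<1$. Evaluating at $h$ gives $\beta\le2\|x\|$. Moreover, $u-\beta f_k\in N(x;J(B))$ and $\gamma_kf_k\in\partial g(x)$. So (4.6) holds with
$$\lambda:=1+2\|x\|\big(\|f_k\|+1/\gamma_k\big),$$
which does not depend on $u$. $\square$

Convex sets with nonempty interior are SNC. So in Theorem 3.2 the SNC property of $S$ cannot be replaced by that of both $C$ and $D$. Together with Proposition 3.1, Theorem 4.2 also gives the following.

**Corollary 4.1** *A Banach space is finite-dimensional if and only if any two intersecting closed convex subsets that satisfy $(Q_2)$ at every common point satisfy $(Q_1)$ at some common point.*

### 4.3 Finite-dimensional examples

If $g$ becomes convex after a quadratic form is added, then $\operatorname{epi}g$ is normally regular, and $\partial_Fg$ has the directional derivative of $g$ as its support function; see [10].

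The first example shows that the exceptional set in Theorem 3.2 can contain any prescribed meager subset of a line.

*Example 4.1* Let $K_1,K_2,\dots$ be closed nowhere dense subsets of $\mathbb R$. Choose nonnegative $C^2$ functions $h_j$ with zero sets $K_j$ and with $|h_j'|,|h_j''|\le1$. Define $C,D\subset\mathbb R^3$ by (4.5) with
$$g(t,s):=s^2+\sum_{j\ge1}2^{-j}\max\{|s|-h_j(t),0\}.$$
The function $g+t^2/2$ is convex and $S$ is the $t$-axis, so all three sets are normally regular. Termwise directional differentiation gives
$$\partial_Fg(t,0)=\{0\}\times[-c(t),c(t)],\qquad c(t):=\sum_{j:\ t\in K_j}2^{-j}.$$
If $t\in\bigcup_jK_j$, then (4.6) holds, and so do both versions of $(Q_2)$. Otherwise the sum of the normal cones to $C$ and $D$ is a line, and $(I_M)$ fails. The latter points are dense, so $(Q_1)$ holds nowhere. In particular, $(Q_2)$ can hold almost everywhere on $S$ while $(Q_1)$ fails everywhere.

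The rule $(I_F)$ cannot be added to the equivalent conditions of Theorem 3.2.

*Example 4.2* Let $A\subset[0,1]$ be the Cantor set. Put $g(t):=(t-\alpha)(\beta-t)$ on each bounded gap $(\alpha,\beta)$ of $A$, and $g(t):=d(t,A)$ elsewhere. Then $g+t^2$ is convex, so the sets $C,D$ in (4.5) are normally regular. At $t\in A$, a nonzero Fréchet normal to $A$ points into an adjacent gap, where $g$ has a positive directional derivative. Hence (4.6) and $(Q_2^F)$ hold at every point of $S$. At the midpoint of a gap of length $\ell$, however, $g=\ell^2/4$ and $d(\cdot,A)=\ell/2$. So $(Q_1)$ holds nowhere.

In the last example $S=\{0\}\subset\mathbb R^2$, so the origin is generic.

*Example 4.3* (a) Let $D$ be the horizontal axis, and let $C$ be the union of the vertical axis and the parabola $\{(t,t^2)\mid t\in\mathbb R\}$. The normals to the two axes give $(Q_2^M)$ at the origin, but $(Q_1)$ fails along the parabola. Thus Theorem 3.2 needs the regularity of both sets.

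(b) Let $C$ be the union of the two axes and $D$ the union of the two diagonals. Then $(Q_1)$ holds, but $(Q_2^F)$ fails because $N_F(0;C)=N_F(0;D)=\{0\}$. So the implication asked about in [4, Remark 3.2] is false. Under the assumptions of Theorem 3.1, it is the opposite implication that holds.

## 5 Qualification conditions for optimal value functions

Let $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $F:X\rightrightarrows Y$ have closed graph $G$. Put $\Sigma:=\operatorname{dom}\varphi\cap G$. The subdifferentials of
$$\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\}$$
are studied in [4] under the following conditions at a point $z\in\Sigma$:

- $(A_1)$: the sets $\operatorname{epi}\varphi$ and $G\times\mathbb R$ satisfy $(Q_1)$ at $(z,\varphi(z))$;
- $(\hat A_1)$: the sets $\operatorname{dom}\varphi$ and $G$ satisfy $(Q_1)$ at $z$.

For convex data, $(A_1)$ yields formulas for both $\partial\mu$ and the singular subdifferential $\partial^\infty\mu$, while $(\hat A_1)$ is used only for $\partial^\infty\mu$ [4, Theorems 4.5 and 4.6]. At generic points where $\varphi$ is subdifferentiable, the second condition implies the first.

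**Lemma 5.1** *There is a set $R_\varphi\subset\Sigma$, whose complement is a countable union of relatively closed nowhere dense subsets of $\Sigma$, with the following property. If $z\in R_\varphi$, $\partial_F\varphi(z)\ne\emptyset$ and $(\hat A_1)$ holds at $z$, then $(A_1)$ holds at $z$.*

*Proof* By lower semicontinuity, the sets
$$T_m:=\{p\in\Sigma\mid\varphi(q)\ge\varphi(p)-m\|q-p\|\ \text{ for all }q\in\mathbb B(p,1/m)\}$$
are closed in $\Sigma$. Let $R_\varphi$ be the complement of the union of their relative boundaries. Under the hypotheses, $z$ is relatively interior to some $T_m$.

Let $(q,\alpha)\in\operatorname{epi}\varphi$ with $q$ near $z$. By $(\hat A_1)$ there is $p\in\Sigma$ with $\|q-p\|\le2a\,d(q,G)$. Then $p\in T_m$ and $\|q-p\|<1/m$. So the point $(p,\alpha+m\|q-p\|)$ belongs to $\operatorname{epi}\varphi\cap(G\times\mathbb R)$, and
$$d\big((q,\alpha),\operatorname{epi}\varphi\cap(G\times\mathbb R)\big)\le b\,d\big((q,\alpha),G\times\mathbb R\big),\qquad b:=2a(1+m).$$
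The triangle inequality now gives $(A_1)$ with the constant $1+b$. $\square$

**Theorem 5.1** *Let $X^*$ and $Y^*$ be separable and $\operatorname{dom}\varphi$ be closed. There is a residual subset of $\Sigma$ at whose points $z$ the following holds. Suppose that $\operatorname{dom}\varphi$ and $G$ are normally regular at $z$, that $\Sigma$ is SNC at $z$, and that $\partial_F\varphi(z)\ne\emptyset$. Then the rule $(I_M)$ for $\operatorname{dom}\varphi$ and $G$ at $z$ implies both $(\hat A_1)$ and $(A_1)$ at $z$.*

*Proof* Let $R$ be the set of Section 3 for the pair $\operatorname{dom}\varphi$, $G$. Then $(R\cup\operatorname{int}\Sigma)\cap R_\varphi$ is residual in $\Sigma$. Condition $(\hat A_1)$ is trivial at points of $\operatorname{int}\Sigma$, and it follows from Theorem 3.2 at points of $R$. Lemma 5.1 then gives $(A_1)$. $\square$

For convex problems in finite dimensions, $(A_1)$ is generically equivalent to the two sum rules behind [4, Theorem 4.5].

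**Theorem 5.2** *Let $X$ and $Y$ be finite-dimensional, and let $\varphi$ and $G$ be convex with $\Sigma\ne\emptyset$. At every point $z$ of the dense $G_\delta$ subset $R_\varphi\cap\operatorname{ri}\Sigma$ of $\operatorname{ri}\Sigma$, the following assertions are equivalent:*

(i) *$(A_1)$ holds;*

(ii) *$\partial(\varphi+\delta_G)(z)=\partial\varphi(z)+N(z;G)$ and $\partial^\infty(\varphi+\delta_G)(z)=\partial^\infty\varphi(z)+N(z;G)$, where $\delta_G$ is the indicator function of $G$;*

(iii) *$(\hat A_1)$ holds and $\partial\varphi(z)\ne\emptyset$.*

*Proof* Assertion (i) gives the intersection rule for $\operatorname{epi}\varphi$ and $G\times\mathbb R$. Applying it to normals with last coordinate $-1$ and $0$ yields (ii).

Assume (ii). The convex function $\varphi+\delta_G$ is subdifferentiable on $\operatorname{ri}\Sigma$, so $\partial\varphi(z)\ne\emptyset$. The singular subdifferential of a convex function is the normal cone to its domain. Hence the second equality in (ii) is the intersection rule for $\operatorname{dom}\varphi$ and $G$ at $z$. The first part of the proof of Proposition 3.1, which does not use closedness, gives $(\hat A_1)$. This proves (iii).

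Finally, (iii) implies (i) by Lemma 5.1. $\square$

## References

1. An, D.T.V., Jourani, A.: Subdifferentials of the marginal functions in parametric convex optimization via intersection formulas. J. Optim. Theory Appl. 192, 82–96 (2022)
2. Bakan, A., Deutsch, F., Li, W.: Strong CHIP, normality, and linear regularity of convex sets. Trans. Amer. Math. Soc. 357, 3831–3863 (2005)
3. Bauschke, H.H., Borwein, J.M., Tseng, P.: Bounded linear regularity, strong CHIP, and CHIP are distinct properties. J. Convex Anal. 7, 395–412 (2000)
4. Huong, V.T., An, D.T.V., Xu, H.-K.: Subdifferentials of optimal value functions under metric qualification conditions. Manuscript
5. Kruger, A.Y., Luke, D.R., Thao, N.H.: About subtransversality of collections of sets. arXiv:1611.04787 (2016)
6. Kruger, A.Y., Luke, D.R., Thao, N.H.: Set regularities and feasibility problems. arXiv:1602.04935 (2016)
7. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. Volume I: Basic Theory. Springer, Berlin (2006)
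8. Ng, K.F., Yang, W.H.: Regularities and their relations to error bounds. Math. Program. 99, 521–538 (2004)
9. Ngai, H.V., Théra, M.: Metric inequality, subdifferential calculus and applications. Set-Valued Anal. 9, 187–216 (2001)
10. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
11. Zajíček, L.: Strict differentiability via differentiability. Acta Univ. Carolin. Math. Phys. 28, 157–159 (1987)
12. Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in Banach spaces. SIAM J. Optim. 19, 62–76 (2008)
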